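\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Frm}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\let\hat\widehat
\let\tilde\widetilde
\allowdisplaybreaks

\title{Learning Low-Rank Discrete Distributions at the Optimal Rate:\\ A Note on the Regularized $k$-SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note shows that $\Theta(k(m+n)/\varepsilon^2)$ samples are necessary and sufficient to learn a rank-$k$ distribution on $[m]\times[n]$ within total variation distance $\varepsilon$. The bound holds for every $k$ and is attained in polynomial time, which closes the gap left by Jain and Orlitsky \cite{JO}. More generally, we determine the minimax rate around every nondegenerate pair of marginals, and one algorithm attains all of these rates. The analysis shares some ingredients with Seif and Chen's treatment of Mitra's algorithm \cite{SC}. In place of a spectral norm bound, it uses a dimension-free bound on the number of large singular values of the noise. It also covers sparse bipartite block models with arbitrary degrees.
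\end{abstract}

\section{Introduction}

Many data sets are tables of counts: pairs of adjacent words, users and their purchases, or the edges of a bipartite network. The standard models for such tables have a hidden variable with $k$ values. Mixtures of $k$ product distributions, topic models and bipartite stochastic block models (B-SBMs) are all of this kind, and in each of them the expected table has rank at most $k$. The observed table is usually very sparse, and its row and column sums vary over orders of magnitude.

How many samples are needed to learn a rank-$k$ distribution on $[m]\times[n]$ within total variation distance $\varepsilon$? Counting parameters suggests $k(m+n)/\varepsilon^2$. To our knowledge, all previous upper bounds either lose logarithmic factors or make further assumptions. We prove that the parameter count is correct up to a universal constant, with an efficient algorithm. We also find how the optimal error depends on the marginals. For power-law marginals the error decays polynomially in the sample size, however large the table is.

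\subsection{Related Work}

Huang, Kakade, Kong and Valiant \cite{HKKV} showed that $O(n)$ samples suffice for $n\times n$ tables of constant rank, at constant accuracy and under structural assumptions. Jain and Orlitsky \cite{JO} removed the assumptions. They proved a lower bound $\Omega(kn/\varepsilon^2)$ and an upper bound $O(kn\varepsilon^{-2}\log^2(k/\varepsilon))$, also for Poisson and Bernoulli matrices. Chhor, Klopp and Tsybakov \cite{CKT} obtained the rate $\sqrt{k(m+n)/N}$ from $N$ samples, up to logarithmic factors and without knowing $k$. The idea of grouping rows and columns by their empirical mass appears in \cite{HKKV,CKT}.

Also related is Seif and Chen's analysis \cite{SC} of Mitra's algorithm \cite{Mitra}, which concerns exact clustering of separated mixtures. They bound the $k$-SVD in Frobenius norm, control individual coordinates through the observed column sums, and split the data to keep successive steps independent. We use similar ingredients for estimation, where no separation is assumed. Their argument takes a spectral norm bound for the noise as input. Logarithm-free bounds of this kind are known for trimmed or regularized sparse graphs \cite{FO,LLV}, in terms of the largest edge probability; see also \cite{BBK}. For general low-rank means the required bound is false (Remark \ref{rem:norm}). We show that only $O(k)$ singular values violate it in expectation, and that these do no harm.

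The degree regularization we use is from \cite{CCT,QR}. Second moments of characteristic polynomials were used to locate spectra in \cite{BCG,HL}, and Mohanty and Rajaraman \cite{MR} combined them with Jensen's formula to count outliers. We apply that method after dividing by the matching polynomial \cite{HeL,GG}, which absorbs the fluctuations of the degrees.

\section{Setup}

\textbf{Notation:} $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. For a matrix, $\|\cdot\|$, $\|\cdot\|_{\Frm}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\|\cdot\|_1$ is the sum of the absolute entries. The $k$-SVD $Y^{(k)}$ is a best approximation of $Y$ of rank at most $k$ in Frobenius norm. We write $n_+(\cdot)$ for the number of positive eigenvalues of a symmetric matrix; it is subadditive and does not increase under $B\mapsto L^\top BL$. A \emph{bipartite} matrix is a symmetric matrix $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, and its indices are called vertices.

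\paragraph{(a) General low-rank distributions:}
We observe $N$ independent samples from a distribution $P$ on $[m]\times[n]$. As a matrix, $P$ has rank at most $k$, where $1\le k\le\min\{m,n\}$. Its marginals are $p$ on $[m]$ and $q$ on $[n]$.

To describe the rate, sort $q$ as $q_{(1)}\ge q_{(2)}\ge\cdots$, pad it with zeros, and merge its entries cyclically into $k$ groups:
\[
q^{[k]}_r=\sum_{l\ge0}q_{(r+lk)},\qquad 1\le r\le k.
\]
Define $p^{[k]}$ in the same way. Let $\psi(x)=\min\{x,\sqrt{x/N}\}$, the scale of the sampling error in a cell of mass $x$. Set
\begin{align*}
\Psi(p,w)&=\max\Big\{\sum_{i,r}\psi(x_{ir}):\ x_{ir}\ge0,\ \sum_r x_{ir}\le p_i,\ \sum_i x_{ir}\le w_r\Big\},\\
R(p,q)&=\Psi(p,q^{[k]})+\Psi(q,p^{[k]}).
\end{align*}
Thus $R(p,q)$ measures the sampling error of a table whose columns, or whose rows, have been merged into $k$ groups.

\paragraph{(b) Count matrices and the B-SBM:}
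A \emph{count matrix} is a random $m\times n$ matrix $X$ with independent entries, each of which is either Poisson or a finite sum of independent $[0,1]$-valued variables. We write $\Lambda=\E[X]$ and $S=\|\Lambda\|_1$, and assume that $\Lambda$ has rank at most $k$. A Poisson number of samples from $P$ gives such a matrix.

Another example is the degree-corrected B-SBM. Its entries are Bernoulli with $\Lambda_{ij}=\theta_i\,\mu_{\mathcal C(i),j}$, where $\mathcal C:[m]\to[k]$ labels the left vertices, and the nonnegative parameters $\theta_i$ and $\mu_{r,j}$ are arbitrary subject to $\Lambda_{ij}\le1$. The case $\theta\equiv1$ is the mixture model of \cite{SC}.

\section{The algorithm}

The algorithm uses the row and column sums of two parts of the sample to cut the table into blocks. It then denoises each block of a third part.

\underline{Denoising:} We normalize each row and column by its observed sum plus a regularizer, take the $k$-SVD, and undo the normalization. See Algorithm \ref{alg:denoise}.

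\begin{algorithm}[ht]
\caption{Denoise}\label{alg:denoise}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a nonnegative $m\times n$ matrix $X$, and $k$
\STATE Let $\hat b=1+\|X\|_1/(m+n)$, \ $\alpha_i=\hat b+\sum_jX_{ij}$, \ $\beta_j=\hat b+\sum_iX_{ij}$
\STATE Let $Y_{ij}=X_{ij}/\sqrt{\alpha_i\beta_j}$ and $\tilde\Lambda_{ij}=\sqrt{\alpha_i\beta_j}\,Y^{(k)}_{ij}$
\STATE \textbf{Output:} $\hat\Lambda=\tilde\Lambda$, multiplied by $\|X\|_1/\|\tilde\Lambda\|_1$ if $\|\tilde\Lambda\|_1>\|X\|_1$
\end{algorithmic}
\end{algorithm}

\underline{Forming blocks:} The $k$ heaviest rows and columns are estimated by their raw frequencies. The rest of the table is sorted and cut into rectangles of geometrically growing size, so that a large rectangle meets only light rows or only light columns. Algorithm \ref{alg:learn} gives the full procedure.

\begin{algorithm}[ht]
\caption{The overall algorithm: Learning}\label{alg:learn}
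\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$ samples, and $k$
\STATE Let $N'=N/6$. Form count tables $X^1,X^2,X^3$ from disjoint batches of independent $\mathrm{Poisson}(N')$ sizes; if the samples run out, return the uniform distribution
\STATE Let $I_0$ and $J_0$ be the $k$ rows and the $k$ columns with the largest sums in $X^1$. Set $\tilde P_{ij}=X^3_{ij}/N'$ whenever $i\in I_0$ or $j\in J_0$
\STATE Sort the remaining rows and columns by their sums in the restriction of $X^2$ to $I_0^c\times J_0^c$, largest first. For $h\ge1$, let $I_h$ and $J_h$ be those in positions $2^{h-1},\dots,2^h-1$
\STATE On each nonempty block $I_h\times(J_1\cup\dots\cup J_h)$ and $(I_1\cup\dots\cup I_{h-1})\times J_h$, let $\tilde P$ be $1/N'$ times the output of Denoise on that block of $X^3$
\STATE \textbf{Output:} $\hat P$, the positive part of $\tilde P$ normalized to sum to one (uniform if that part is zero)
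\end{algorithmic}
\end{algorithm}

\section{Main results}

\subsection{The general case}

\begin{thm}[General case]\label{thm:general}
\textup{(i)} For every distribution $P$ of rank at most $k$, with marginals $p$ and $q$, the overall algorithm satisfies
\[
\E\|\hat P-P\|_1\lesssim R(p,q).
\]
\textup{(ii)} Let $p,q$ be any distributions with $\min\{\|p\|_\infty,\|q\|_\infty\}\le1/2$. Let $\mathcal P$ consist of the distributions of rank at most $k$ whose marginals are entrywise at most $2p$ and $2q$. Then, with the infimum over all estimators,
\[
\inf_{\hat P}\sup_{P\in\mathcal P}\E\|\hat P-P\|_1\asymp R(p,q).
\]
The lower bound already holds for mixtures of $k$ product distributions.
\end{thm}

\begin{cor}[Worst case]\label{cor:worst}
If $\max\{m,n\}\ge2$, the minimax $\ell_1$ risk over all distributions of rank at most $k$ is of order
\[
\min\Big\{1,\sqrt{k(m+n)/N}\Big\},
\]
and it is attained in polynomial time.
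\end{cor}

\begin{proof}
By Cauchy--Schwarz, $\Psi(p,q^{[k]})\le\min\{1,\sqrt{km/N}\}$. For uniform $p$ and $q$, the choice $x_{ir}=1/(2km)$ is feasible and gives at least half of this value. The other term of $R$ is symmetric.
\end{proof}

\begin{remark}
The rate can be much smaller than its worst case. Suppose that $p=q$, as for adjacent words in a text, and put $\psi_k(x)=k\psi(x/k)=\min\{x,\sqrt{kx/N}\}$. Then
\[
\sum_{i>k}\psi_k(p_{(i)})\le\tfrac12R(p,p)\le\sum_i\psi_k(p_i).
\]
The upper bound is concavity of $\psi$. For the lower bound, spread every row beyond the $k$ heaviest evenly over the $k$ groups, which is feasible by \eqref{eq:fold} below. For the Zipf law $p_i\propto i^{-s}$ with fixed $1<s<2$, the optimal error is therefore of order $(k/N)^{1-1/s}$ whenever $k^{1+s}\le N\le n/4$, with constants depending on $s$. In this range a bound of the form $\sqrt{kn/N}$ is vacuous.
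\end{remark}

Theorem \ref{thm:general} rests on the following guarantee for Denoise, which removes the logarithm in the Poisson and Bernoulli models as well.

\begin{thm}[Denoise]\label{thm:denoise}
For every count matrix whose mean has rank at most $k$,
\[
\E\|\hat\Lambda-\Lambda\|_1\lesssim\min\Big\{S,\sqrt{k(m+n)S}\Big\}.
\]
\end{thm}

Its proof uses two lemmas. The first assumes only second moments and has no dependence on the dimension.

\begin{lem}[Outliers]\label{lem:outliers}
Let $F$ be a random bipartite matrix with independent centered entries above the diagonal. Suppose that $W_{uv}=\E[F_{uv}^2]$ has row sums at most one, and let $D=\diag(\sum_vF_{uv}^2)$. Then for every $t\ge2$,
\[
\E\,n_+\big(F-13(tI+D/t)\big)\le 11\,t^{-8}\tr(W^4).
\]
\end{lem}

For the second lemma, view $X$ and $\Lambda$ as bipartite matrices on $m+n$ vertices. Let $d_u=\sum_vX_{uv}$ and $\lambda_u=\E[d_u]$. Given $b\ge1$, call $u$ \emph{deficient} if $\lambda_u>2b$ and $d_u<\lambda_u/2$. Let $\Lambda^\circ$ be $\Lambda$ with the rows and columns of deficient vertices set to zero.

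\begin{lem}[Regularization]\label{lem:reg}
For every count matrix whose mean has rank at most $k$, and every fixed $b\ge1$, the matrix
\[
H_{uv}=\frac{\sqrt b\,(X_{uv}-\Lambda^\circ_{uv})}{\sqrt{(b+d_u)(b+d_v)}}
\]
can be written as $H_1+H_2$, where $\|H_1\|\lesssim1$ always and $\E\|H_2\|_{\Frm}^2\lesssim k$.
\end{lem}

\begin{remark}\label{rem:norm}
The term $H_2$ cannot be dropped. If $X$ is a $k\times k$ diagonal matrix of $\mathrm{Poisson}(b)$ entries and $b$ is large, then $\|H\|$ is of order $\sqrt{\log k}$.
\end{remark}

\begin{remark}\label{rem:adapt}
Theorem \ref{thm:denoise} remains true if the $k$-SVD is replaced by soft thresholding of the singular values at $C/\hat b^{1/2}$, for a large universal constant $C$. Applying this variant to the whole table attains the rate of Corollary \ref{cor:worst} without knowledge of $k$.
\end{remark}

\subsection{Implications for B-SBM}

\begin{cor}[Special case: B-SBM]
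In the degree-corrected B-SBM, let $\bar d=S/(m+n)$. Whatever the degrees are, Denoise satisfies
\[
\E\|\hat\Lambda-\Lambda\|_1\lesssim\sqrt{k/\bar d}\;\|\Lambda\|_1.
\]
Suppose also that $\theta\equiv1$, that each of the $k$ left clusters has more than $\delta m$ vertices, and that
\[
\Delta_1:=\min_{r\ne s}\|\mu_r-\mu_s\|_1\ge C\,\frac{\sqrt{k(m+n)S}}{\delta m}
\]
for a large constant $C$. Then a constant-factor approximation to $\ell_1$ $k$-median on the rows of $\hat\Lambda$ misclassifies at most $\delta m$ vertices, with probability at least $0.99$.
\end{cor}

\begin{proof}
The first claim is Theorem \ref{thm:denoise}. Replace each row of $\hat\Lambda$ by its $k$-median center to obtain $\bar\Lambda$. Since $\Lambda$ has $k$ distinct rows, $\|\bar\Lambda-\Lambda\|_1\lesssim\|\hat\Lambda-\Lambda\|_1$. By Markov's inequality, with probability at least $0.99$, all but $\delta m$ rows of $\bar\Lambda$ are at distance less than $\Delta_1/2$ from their true means. Among these rows every true cluster is represented, and different true clusters use different centers. There are only $k$ centers, so each cluster uses exactly one.
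\end{proof}

\section{Proofs}

A cycle $\gamma$ means an unoriented simple cycle of length $|\gamma|\ge3$, and $B^\gamma$ is the product of the entries of $B$ along its edges. If $B$ is symmetric with nonnegative entries, then
\begin{equation}\label{eq:trace}
\sum_{|\gamma|=l}B^\gamma\le\frac{\tr(B^l)}{2l}.
\end{equation}
For bipartite matrices only even lengths $l\ge4$ contribute.

\subsection{Proof of Lemma \ref{lem:outliers} (Outliers)}

\underline{Step 1: large eigenvalues are counted by cycles.} Let $B$ be real symmetric on a vertex set $V$, with zero diagonal and $\sum_vB_{uv}^2\le1$ for all $u$. Let $\nu(B)$ be its number of eigenvalues of modulus greater than $6$. We claim that
\begin{equation}\label{eq:first}
\nu(B)\le2\sum_\gamma|B^\gamma|.
\end{equation}
We also claim that, if the magnitudes of the entries are fixed and their signs above the diagonal are independent and uniform, then
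\begin{equation}\label{eq:second}
\E\,\nu(B)\le2\sum_\gamma(B^\gamma)^2.
\end{equation}

For $U\subseteq V$, define the matching polynomial $\pi_U(z)=\sum_{\mathcal M}\prod_{e\in\mathcal M}(-z^2B_e^2)$, summed over the matchings inside $U$. For $u\in U$,
\[
\pi_U=\pi_{U\setminus\{u\}}-z^2\sum_{v\in U\setminus\{u\}}B_{uv}^2\,\pi_{U\setminus\{u,v\}}.
\]
For $|z|\le1/2$, induction on $|U|$ gives $\pi_U\ne0$ and
\begin{equation}\label{eq:ratio}
|\pi_U/\pi_{U\setminus\{u\}}|\ge1-\tfrac14\cdot2=\tfrac12.
\end{equation}

Expand $\det(I-zB)$ over permutations. A transposition contributes $-z^2B_e^2$, and the two orientations of a longer cycle together contribute $-2z^{|\gamma|}B^\gamma$. Hence
\[
f(z):=\frac{\det(I-zB)}{\pi_V(z)}
=\sum_{\Gamma}\frac{z^{|V(\Gamma)|}\,\pi_{V\setminus V(\Gamma)}(z)}{\pi_V(z)}\prod_{\gamma\in\Gamma}(-2B^\gamma),
\]
where $\Gamma$ ranges over sets of vertex-disjoint cycles, and $V(\Gamma)$ is the set of vertices they cover.

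Let $|z|=1/2$. By \eqref{eq:ratio}, each fraction in the sum has modulus at most one, so $|f(z)|\le\exp(2\sum_\gamma|B^\gamma|)$. The fractions do not depend on the signs of the entries. Different sets $\Gamma$ have different edge sets, so under random signs the terms are orthogonal. This gives $\E|f(z)|^2\le\exp(4\sum_\gamma(B^\gamma)^2)$.

The function $f$ is analytic on the closed disc $|z|\le1/2$, and $f(0)=1$. Each eigenvalue counted by $\nu(B)$ gives a zero of modulus less than $1/6$. By Jensen's formula,
\[
\nu(B)\log3\le\frac1{2\pi}\int_0^{2\pi}\log|f(e^{\mathrm i\omega}/2)|\,d\omega.
\]
This proves \eqref{eq:first}. Together with $\E\log|f|\le\frac12\log\E|f|^2$, it proves \eqref{eq:second}.

\medskip
\underline{Step 2: the symmetrized matrix.} Let $(F',D')$ be an independent copy of $(F,D)$, and put
\[
G=F-F',\qquad\Theta=\diag\Big(t+\frac1t\sum_vG_{uv}^2\Big),\qquad B=\Theta^{-1/2}G\,\Theta^{-1/2}.
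\]
Then $\sum_vB_{uv}^2\le\sum_vG_{uv}^2/(t\Theta_{uu})\le1$ and $B_{uv}^2\le G_{uv}^2/t^2$. Given the magnitudes of the entries of $G$, the matrix $\Theta$ is fixed and the signs are independent and uniform. Also $n_+(G-6\Theta)=n_+(B-6I)\le\nu(B)$. By \eqref{eq:second},
\begin{equation}\label{eq:sym}
\E\,n_+(G-6\Theta)\le2\sum_\gamma(2/t^2)^{|\gamma|}W^\gamma\le\frac{16}{3}\,t^{-8}\tr(W^4).
\end{equation}
The last step uses \eqref{eq:trace}, $2/t^2\le1/2$, and $\tr(W^l)\le\tr(W^4)$ for even $l\ge4$, which holds because $\|W\|\le1$.

\medskip
\underline{Step 3: removing the copy.} Since $G_{uv}^2\le2F_{uv}^2+2(F'_{uv})^2$,
\begin{equation}\label{eq:order}
G-6\Theta\succeq\big(F-13tI-12D/t\big)+\big(7tI-F'-12D'/t\big).
\end{equation}
Condition on $F$. Let $r$ be the number of positive eigenvalues of the first bracket, and let the $r$ orthonormal columns of $U$ span its positive eigenspace. Put $Z=U^\top(F'+12D'/t)U$. We have $\E[(F')^2]=\E[D']\preceq I$, so
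\[
\E\big[\|Z\|_*\mid F\big]\le\Big(r\,\E\big[\|F'U\|_{\Frm}^2\mid F\big]\Big)^{1/2}+\frac{12r}{t}\le7r.
\]
As $7t\ge14$, the conditional expectation of $n_+(Z-7tI)$ is at most $r/2$.

The right side of \eqref{eq:order} is positive definite on a subspace of dimension $r-n_+(Z-7tI)$. Hence $\E[r]\le2\,\E\,n_+(G-6\Theta)$. The count in the lemma is at most $r$, so \eqref{eq:sym} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:reg} (Regularization)}

Call a random matrix \emph{tame} if it has a decomposition as in the lemma. A sum of three tame matrices is tame. A matrix $Q$ is tame if, for some constant $C$,
\begin{equation}\label{eq:tame}
\E\,\#\{i:\sigma_i(Q)>x\}\lesssim k\,x^{-4}\qquad\text{for all }x\ge C,
\end{equation}
where the $\sigma_i$ are its singular values. Indeed, truncate the singular values at $C$. The remainder has expected squared Frobenius norm $\lesssim\int_C^\infty2(x-C)\,kx^{-4}\,dx\lesssim k$.

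\medskip
\underline{Step 1: preliminary bounds.} Write $a_u=b+d_u$ and $\bar a_u=b+\lambda_u$. If $u$ is not deficient, then $\bar a_u\le3a_u$. The Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\mathbb P(u\text{ is deficient})\le e^{-\lambda_u/8}\,\mathbf 1\{\lambda_u>2b\}\le e^{-\bar a_u/12}.
\end{equation}
Let $K_{uv}=\Lambda_{uv}/\sqrt{\bar a_u\bar a_v}$. This symmetric matrix has rank at most $2k$. It is similar to a nonnegative matrix with row sums at most one, so $\|K\|\le1$. Therefore
\begin{equation}\label{eq:K}
\tr(K^l)\le2k\qquad\text{for all }l\ge2.
\end{equation}

We need two facts about a single entry $\xi$ of $X$ with mean $\lambda$:
\begin{equation}\label{eq:entry}
\E(\xi-1)_+^2\le\lambda^2,\qquad\text{and}\qquad(\xi-\lambda)^2\le\xi+\lambda+\zeta\ \text{ with }\ \E\zeta=0,\ \E\zeta^2\le2\lambda^2.
\end{equation}
If $\xi$ is Poisson, use $(\xi-1)_+^2\le\xi(\xi-1)$ and take $\zeta=(\xi-\lambda)^2-\xi$. If $\xi=\sum_sx_s$ with independent $x_s\in[0,1]$, use $(\xi-1)_+^2\le\sum_{s\ne s'}x_sx_{s'}$. Then put $e_s=x_s-\E x_s$, note that $e_s^2\le x_s+\E x_s$, and take $\zeta=\sum_{s\ne s'}e_se_{s'}$. In both cases the variance of $\xi$ is at most $\lambda$, and the variables $\zeta_{uv}$ belonging to different entries are independent.

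\medskip
\underline{Step 2: entries with no deficient endpoint.} These entries of $H$ form the matrix $LFL$, where
\[
F_{uv}=\frac{\sqrt b\,(X_{uv}-\Lambda_{uv})}{\sqrt{\bar a_u\bar a_v}},\qquad
L=\diag\Big(\mathbf 1\{u\text{ is not deficient}\}\sqrt{\bar a_u/a_u}\Big),\qquad L^2\preceq3I.
\]
The variances of $F$ satisfy $W_{uv}\le b\Lambda_{uv}/(\bar a_u\bar a_v)$. Thus $W$ has row sums at most one, and $W\le K$ entrywise. By Lemma \ref{lem:outliers} and \eqref{eq:K}, for $t\ge2$,
\begin{equation}\label{eq:count}
\E\,n_+\big(F-13(tI+D/t)\big)\le22k\,t^{-8}.
\end{equation}
By \eqref{eq:entry},
\[
D_{uu}\le\frac{d_u+\lambda_u}{\bar a_u}+\eta_u,\qquad
\eta_u=\sum_v\frac{b\,\zeta_{uv}}{\bar a_u\bar a_v},\qquad
\sum_u\E\eta_u^2\le2\tr(K^2)\le4k.
\]
So the expected number of vertices with $\eta_u>t^2$ is at most $4kt^{-4}$. At every other vertex,
\[
L_{uu}^2\,(t+D_{uu}/t)\le3t+(1+3+3t^2)/t\le7t.
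\]
Now write
\[
LFL-91tI=L\big(F-13(tI+D/t)\big)L+13\big(L^2(tI+D/t)-7tI\big).
\]
By \eqref{eq:count}, this gives $\E\,n_+(LFL-91tI)\le22kt^{-8}+4kt^{-4}$. The spectrum of a bipartite matrix is symmetric about zero, so $LFL$ satisfies \eqref{eq:tame}.

\medskip
\underline{Step 3: entries with a deficient endpoint.} Here $\Lambda^\circ_{uv}=0$. Define
\[
\varphi_u=\frac{1+b\,\mathbf 1\{u\text{ is deficient}\}}{a_u}.
\]
If $u$ or $v$ is deficient, then $\sqrt{b/(a_ua_v)}\le\sqrt{\varphi_u\varphi_v}$. By \eqref{eq:chernoff},
\[
\E\varphi_u^2\le9/\bar a_u^2+4e^{-\bar a_u/12}\le C_0^2/\bar a_u^2
\]
for a universal constant $C_0\ge1$. The variables $\varphi_u$ on one side of the bipartition are independent. Cauchy--Schwarz between the two sides therefore gives, for every vertex set $U$,
\begin{equation}\label{eq:phi}
\E\prod_{u\in U}\varphi_u\le\prod_{u\in U}\frac{C_0}{\bar a_u}.
\end{equation}
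Each $\varphi_u$ is a nonincreasing function of the entries of $X$. We will use Harris's inequality \cite{Harris}: if $g$ and $g'$ are nonnegative functions of independent real variables, one nondecreasing and the other nonincreasing, then $\E[gg']\le\E[g]\,\E[g']$.

Split the remaining entries of $H$ as $B+B'$, according to $X_{uv}=\min\{X_{uv},1\}+(X_{uv}-1)_+$. By Harris's inequality, \eqref{eq:entry} and \eqref{eq:phi},
\[
\E\|B'\|_{\Frm}^2\le\sum_{u,v}\E\big[(X_{uv}-1)_+^2\,\varphi_u\varphi_v\big]\le C_0^2\tr(K^2)\lesssim k,
\]
so $B'$ is tame.

The matrix $B$ is nonnegative and satisfies $\sum_vB_{uv}^2\le d_u/a_u\le1$. For any cycle $\gamma$, Harris's inequality and \eqref{eq:phi} give
\[
\E B^\gamma\le\E\Big[X^\gamma\prod_{u\in\gamma}\varphi_u\Big]\le C_0^{|\gamma|}K^\gamma.
\]
For $t\ge2C_0$, apply \eqref{eq:first} to $B/t$, and then use \eqref{eq:trace} and \eqref{eq:K}:
\[
\E\,\nu(B/t)\le2\sum_{l\ge4}(C_0/t)^l\,\frac{2k}{2l}\lesssim k\,t^{-4}.
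\]
Thus $B$ satisfies \eqref{eq:tame}, and $H=LFL+B+B'$ is tame. \qed

\subsection{Proof of Theorem \ref{thm:denoise} (Denoise)}

We return to $m\times n$ matrices. Since $\|\hat\Lambda\|_1\le\|X\|_1$, the expected error is at most $2S$. This settles the case $S\le m+n$, so assume $S>m+n$.

Put $b=1+S/(m+n)$ and $\rho=\big|\|X\|_1-S\big|$, so that $\E\rho\le\sqrt S$. If $\rho>S/2$, the error is at most $2S+\rho\le5\rho$. In all cases the final rescaling moves $\tilde\Lambda$ by at most $\|\tilde\Lambda-\Lambda\|_1+\rho$. Moreover, \eqref{eq:chernoff} gives
\[
\E\|\Lambda-\Lambda^\circ\|_1\le\sum_u\lambda_ue^{-\lambda_u/8}\le3(m+n).
\]
Both $\sqrt S$ and $m+n$ are at most $\sqrt{k(m+n)S}$. It remains to bound $\|\tilde\Lambda-\Lambda^\circ\|_1$ on the event $\rho\le S/2$, where $b/2\le\hat b\le3b/2$.

Let $M_{ij}=\Lambda^\circ_{ij}/\sqrt{\alpha_i\beta_j}$, which has rank at most $k$. The matrix $Y-M$ is the upper right block of $H/\sqrt b$, multiplied on each side by a diagonal matrix of norm at most $\sqrt2$. By Lemma \ref{lem:reg},
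\[
Y-M=E_1+E_2,\qquad\|E_1\|\lesssim b^{-1/2},\qquad\|E_2\|_{\Frm}\le2b^{-1/2}\|H_2\|_{\Frm}.
\]
The difference $\Delta=Y^{(k)}-M$ has rank at most $2k$. From $\|Y-Y^{(k)}\|_{\Frm}\le\|Y-M\|_{\Frm}$ we get $\|\Delta\|_{\Frm}^2\le2\langle\Delta,Y-M\rangle$, and hence
\begin{equation}\label{eq:frob}
\|\Delta\|_{\Frm}\le2\sqrt{2k}\,\|E_1\|+2\|E_2\|_{\Frm}\lesssim b^{-1/2}\big(\sqrt k+\|H_2\|_{\Frm}\big).
\end{equation}
Both $\sum_i\alpha_i$ and $\sum_j\beta_j$ are $O(S)$. By Cauchy--Schwarz,
\[
\|\tilde\Lambda-\Lambda^\circ\|_1=\sum_{i,j}\sqrt{\alpha_i\beta_j}\,|\Delta_{ij}|\lesssim S\,\|\Delta\|_{\Frm}.
\]
The contribution to the expected error is $O(S\sqrt{k/b})=O(\sqrt{k(m+n)S})$, as required. \qed

\medskip
For Remark \ref{rem:adapt}, choose $C$ so that the threshold $\tau=C/\hat b^{1/2}$ is at least $\|E_1\|$. Soft thresholding sends $M+E_1$ to a matrix of rank at most $k$ within spectral distance $2\tau$ of $M$. It is also $1$-Lipschitz in Frobenius norm, being the proximal map of $\tau\|\cdot\|_*$. Its error on $Y$ is therefore at most $2\tau\sqrt{2k}+\|E_2\|_{\Frm}$, so the final bound in \eqref{eq:frob} still holds.

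\subsection{Proof of Theorem \ref{thm:general} (General case)}

Write $R=R(p,q)$. The functions $\psi$ and $\psi_k(x)=\min\{x,\sqrt{kx/N}\}$ are increasing, concave and $1$-Lipschitz, and they vanish at zero. In particular they are subadditive. Taking product couplings in the definition of $\Psi$ gives
\begin{equation}\label{eq:marg}
N^{-1/2}\le\sum_i\psi(p_i)+\sum_j\psi(q_j)\le R.
\end{equation}
Let $q_{>k}=\sum_{j>k}q_{(j)}$. For $l\ge1$, the entry $q_{(lk)}$ is at least the average of the next $k$ entries. Since $q^{[k]}_r\ge q^{[k]}_k$, we obtain
\begin{equation}\label{eq:fold}
q^{[k]}_r\ge\max\{q_{(r)},\ q_{>k}/k\},\qquad1\le r\le k.
\end{equation}

For part (i), the samples run out with probability at most $2/N\lesssim R$, by Chebyshev's inequality. The last line of Algorithm \ref{alg:learn} at most doubles the error. It therefore suffices to bound $\E\|\tilde P-P\|_1$ when $X^1,X^2,X^3$ are independent Poisson matrices with mean $N'P$. We repeatedly use the fact that $\E|\hat x-x|\lesssim\psi(x)$ when $N'\hat x\sim\mathrm{Poisson}(N'x)$.

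\medskip
\underline{Step 1: the heavy rows and columns.} Condition on $X^1$. The $r$-th heaviest column of $P$ within $J_0$ has mass at most $q_{(r)}\le q^{[k]}_r$. So the restriction of $P$ to $J_0$, with its columns sorted, is feasible for $\Psi(p,q^{[k]})$. The expected error on these columns is $\lesssim\sum_i\sum_{j\in J_0}\psi(P_{ij})\le R$. The same holds for the rows in $I_0$.

\medskip
\underline{Step 2: the marginals of the remaining table.} Let $p'$ and $q'$ be the row and column sums of $P$ on $I_0^c\times J_0^c$. Let $\hat q$ be the column sums of $X^1/N'$. Since $J_0$ maximizes $\hat q$ among sets of size $k$,
\[
\sum_ip'_i\le q(J_0^c)\le q_{>k}+\|\hat q-q\|_1.
\]
Scale $p'$ down to a vector $p''$ of total mass at most $q_{>k}$, with $\|p'-p''\|_1\le\|\hat q-q\|_1$. By \eqref{eq:fold}, $x_{ir}=p''_i/k$ is feasible for $\Psi(p,q^{[k]})$. Hence $\sum_i\psi_k(p'_i)\le R+\|\hat q-q\|_1$. By \eqref{eq:marg} and symmetry,
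\begin{equation}\label{eq:rest}
\E\Big[\sum_i\psi_k(p'_i)+\sum_j\psi_k(q'_j)\Big]\lesssim R.
\end{equation}

\underline{Step 3: the blocks.} Condition on $X^1$ and $X^2$. The blocks are now fixed, and they partition $I_0^c\times J_0^c$. On each of them, $X^3$ is a count matrix whose mean has rank at most $k$.

The block $I_h\times(J_1\cup\dots\cup J_h)$ has fewer than $2^{h+1}$ rows and columns in total, and its mass is at most $p'(I_h)$. By Theorem \ref{thm:denoise}, its expected error is $O(g_h(p'(I_h)))$, where
\[
g_h(y)=\min\Big\{y,\sqrt{k2^hy/N}\Big\}=2^h\psi_k(y/2^h).
\]
Let $\hat p'$ be the row sums of $X^2/N'$ on $I_0^c\times J_0^c$. If $h\ge2$ and $I_h$ is nonempty, then $I_{h-1}$ has $2^{h-2}$ rows, each with $\hat p'_i\ge\hat p'(I_h)/2^h$. Consequently
\[
g_h(\hat p'(I_h))\le4\sum_{i\in I_{h-1}}\psi_k(\hat p'_i).
\]
Also $g_1(\hat p'(I_1))\le2\sum_{i\in I_1}\psi_k(\hat p'_i)$. Since $g_h$ and $\psi_k$ are $1$-Lipschitz,
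\[
\sum_hg_h(p'(I_h))\le6\sum_i\psi_k(p'_i)+7\|\hat p'-p'\|_1.
\]
By \eqref{eq:marg} and \eqref{eq:rest}, the right side has expectation $O(R)$. The other family of blocks is handled in the same way using $q'$. This proves (i).

The upper bound in (ii) follows from (i). Indeed, if a pair of marginals is entrywise at most $(2p,2q)$, then the merged marginals are at most $(2p^{[k]},2q^{[k]})$. Halving a feasible $x$ and using $\psi(x)\le2\psi(x/2)$ shows that the rate of this pair is at most $2R$.

\medskip
\underline{Step 4: the lower bound.} Let $x$ attain $\Psi(p,q^{[k]})$. If its total mass were less than one, some row and some column would both have slack, and we could increase their common cell. So $x$ is a distribution on $[m]\times[k]$ with marginals $p$ and $q^{[k]}$.

For a distribution $y\le2x$, define
\[
P^y_{ij}=y_{ir}\,\frac{q_j}{q^{[k]}_r}\qquad\text{for $j$ in the $r$-th group of columns},
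\]
with $0/0=0$. This is a mixture of at most $k$ product distributions, and it lies in $\mathcal P$. A sample from $P^y$ can be simulated from a sample from $y$. Merging columns turns an estimate of $P^y$ into an estimate of $y$ without increasing the $\ell_1$ error. It thus suffices to bound the risk of estimating $y$.

List the cells of $x$ as $x_1\ge x_2\ge\cdots$, and let $\delta_l=\psi(x_{2l})/4$. For a sign vector $s$, set
\[
y^s_{2l-1}=x_{2l-1}+s_l\delta_l,\qquad y^s_{2l}=x_{2l}-s_l\delta_l,
\]
leaving any unpaired cell unchanged. Each $y^s$ is a distribution with $y^s\le2x$.

Consider a pair with $x_{2l}>0$. Flipping $s_l$ moves this pair by $4\delta_l$ in $\ell_1$. The $\chi^2$-divergence between the two resulting distributions is at most
\[
\frac{2(2\delta_l)^2}{3x_{2l}/4}\le\frac{2}{3N}.
\]
The laws of $N$ samples then have Kullback--Leibler divergence at most $2/3$, and by Pinsker's inequality their total variation distance is less than $0.6$. For uniformly random $s$, every estimator therefore has expected error at least $2\delta_l(1-0.6)$ on the $l$-th pair. Summing over $l$, as in Assouad's lemma, the minimax risk $\mathcal R$ satisfies
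\[
\mathcal R\gtrsim\sum_l\psi(x_{2l})\ge\frac12\sum_{c\ge2}\psi(x_c)\ge\frac12\Big(\Psi(p,q^{[k]})-N^{-1/2}\Big).
\]
The same bound holds with $p$ and $q$ exchanged.

Finally, assume without loss of generality that $\|p\|_\infty\le1/2$. Then $x_1\le1/2$, and subadditivity gives $\sum_{c\ge2}\psi(x_c)\ge\psi(1/2)\ge N^{-1/2}/2$. Hence $\mathcal R\gtrsim N^{-1/2}$ as well. Combining the three bounds yields $\mathcal R\gtrsim R$. \qed

\end{document}
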